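\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mwc}[1]{\mathcal{W}^{#1}_{\min}}
\newcommand{\RL}{R_{\mathrm{L}}}

\title{Sharper Characterizations of the Lexicographic Ranking based on Minimal Winning Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aleandri, Fragnelli and Moretti characterized the Lexicographic Ranking based on Minimal winning coalitions (LRM) by desirable monotonicity, anonymity of minimal winning coalitions, and independence of larger minimal winning coalitions. We prove that, for $n\ge4$ players, the third axiom can be reduced to $n-4$ prescribed comparisons, each between two players in one game, and to no fewer. We then remove the third axiom and weaken the second to pairwise independence, which involves neither the number nor the sizes of coalitions. The two remaining axioms force the LRM on all games with at most $m$ non-null players, where $4\le m\le n$, if and only if $n\ge\binom{m-2}{\lceil m/2\rceil-1}+\lceil m/2\rceil$. When the number of players varies and adding a null player does not affect the ranking of the others, weak desirable monotonicity and pairwise independence leave exactly the LRM and its truncations.

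\medskip\noindent
\textbf{keywords}: Simple Games, Desirability, Ranking, Independence, Null Players, Antichains
\end{abstract}

\section{Introduction}

The \textit{desirability relation} of a simple game \cite{Isbell} places a player $i$ at least as high as a player $j$ when $i$ can take the place of $j$ in any winning coalition. It may leave some pairs of players unordered, and a method for ranking all the players is expected to extend it. The best-known indices built on minimal winning coalitions, the Deegan--Packel index \cite{DP} and the Public Good Index \cite{Holler}, do not always do so.

Aleandri, Fragnelli and Moretti \cite{AFM} proposed a method that does. Their \textit{Lexicographic Ranking based on Minimal winning coalitions} (LRM) counts the minimal winning coalitions of each size that contain a player, and compares these counts starting from the smallest size. Their main result \cite[Theorem 1]{AFM} characterizes the LRM by three axioms: \textit{desirable monotonicity} (DM), \textit{anonymity of minimal winning coalitions} (AMWC) and \textit{independence of larger minimal winning coalitions} (ILMWC). The last two are close to the definition of the solution. AMWC says that only the counts matter, and ILMWC says that larger coalitions never overturn a strict comparison.

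The aim of this paper is to determine how much of these two axioms has to be assumed. We obtain three results.

First, in the setting of \cite{AFM} with $n\ge4$ players, ILMWC can be replaced by the requirement that player $1$ be ranked above player $2$ in $n-4$ explicit games (Theorem \ref{th:tests}). These comparisons follow at once from DM and ILMWC, so the theorem of \cite{AFM} is a consequence. No shorter list of comparisons is sufficient.

Second, we drop ILMWC and keep only the following part of AMWC, called \textit{pairwise independence} (PI): two players are compared through the minimal winning coalitions that contain exactly one of them. For $4\le m\le n$, DM and PI force the LRM on all games with at most $m$ non-null players if and only if
\begin{equation}\label{eq:nu}
n\ \ge\ \nu(m):=\binom{m-2}{\lceil m/2\rceil-1}+\lceil m/2\rceil
\end{equation}
(Theorem \ref{th:threshold}). The threshold is the same if the whole of AMWC is assumed.

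Third, we let the number of players vary and require that adding a null player does not change the ranking of the others. Then DM and PI characterize the LRM, so both the counting and the priority of small coalitions become conclusions. If DM is relaxed to its usual weak form, the only further solutions are those that stop the lexicographic comparison at a fixed size (Theorem \ref{th:variable}).

The closest earlier result is that of \cite{AFM}, whose axioms were inspired by those for the criticality-based ranking \cite{ADFM}. We know of no later strengthening of it. Subsequent work has concentrated on \textit{social rankings}, where the input is a ranking of coalitions. In that setting, \cite{AFrM} characterizes the lex-cel solution of \cite{BLM} by strict desirability, symmetry, coalitional anonymity and independence from the worst set. The characterization in \cite{SAM} avoids coalitional anonymity, but uses an independence axiom stated in terms of counts, again with independence from the worst set. The computation of lexicographic social rankings from minimal coalitions is studied in \cite{FM}. These papers concern other solutions, and they do not characterize the LRM.

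Pairwise independence is modelled on Arrow's independence of irrelevant alternatives \cite{Arrow}, and it is observed in \cite{AFrM} that coalitional anonymity contains a principle of this kind. The idea of deriving a counting rule from independence and transitivity is familiar from Rubinstein's work on tournaments \cite{Rub}. The difficulty here is that no minimal winning coalition contains another, so coalitions cannot be moved freely. Indeed, for every fixed $n\ge8$, the theorem of \cite{AFM} becomes false if AMWC is just replaced by PI (Example \ref{ex:PI}).

Section \ref{sec:pre} fixes the notation. Section \ref{sec:pi} develops the consequences of pairwise independence. The first result is proved in Section \ref{sec:fixed} and the other two in Section \ref{sec:null}. Section \ref{sec:dual} transfers them to the criticality-based ranking, and Section \ref{sec:concl} contains final comments.

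\section{Preliminaries and notation}\label{sec:pre}

Let $N=\{1,\dots,n\}$ with $n\ge3$. We write $S+x$ for $S\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$, also when $S$ is a family of sets. The family of $k$-element subsets of $Z$ is $\binom Zk$. Permutations act on sets and on families elementwise, and $(x\,y)$ is the transposition of $x$ and $y$.

A \textit{simple game} is a monotone map $v:2^N\to\{0,1\}$ with $v(\varnothing)=0$ and $v(N)=1$. A coalition $S$ is \textit{winning} if $v(S)=1$, and $\mwc v$ is the family of inclusion-minimal winning coalitions. A player who belongs to none of them is \textit{null}. We write $i\succeq^v j$, and call $i$ \textit{at least as desirable} as $j$, if $v(S+i)\ge v(S+j)$ for all $S\subseteq N\setminus\{i,j\}$. The symmetric and asymmetric parts of $\succeq^v$ are $\sim^v$ and $\succ^v$.

A \textit{solution} $R$ assigns to each simple game $v$ on $N$ a total preorder $R^v$ on $N$, with symmetric part $I^v$ and asymmetric part $P^v$. The \textit{outcome} of $(i,j)$ in $v$ is $1$, $0$ or $-1$ according as $iP^vj$, $iI^vj$ or $jP^vi$.

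Let $i_k$ be the number of minimal winning coalitions of size $k$ containing $i$, and let $\theta_v(i)=(i_1,\dots,i_n)$. We write $a>_Lb$ if the vectors $a$ and $b$ differ and $a$ is larger in the first entry where they do.

\begin{definition}[\cite{AFM}]
The \textit{LRM solution} $\RL$ is given by $i\,\RL^v\,j\iff\theta_v(i)\ge_L\theta_v(j)$.
\end{definition}

An \textit{antichain on} $Z$ is a possibly empty family of subsets of $Z$, none of which contains another. The \textit{profile} of an antichain $\cA$ is $f(\cA)=(a_0,a_1,\dots)$, where $a_k$ is the number of its members of size $k$. We say that $\cA$ \textit{dominates} $\cB$ if each member of $\cB$ contains a member of $\cA$. Two antichains that dominate each other are equal.

For distinct players $i,j$, define the antichain
\[
\cA^v_{ij}=\{S\subseteq N\setminus\{i,j\}: S+i\in\mwc v\}.
\]
Every pair $(\cA,\cB)$ of antichains on $N\setminus\{i,j\}$ equals $(\cA^v_{ij},\cA^v_{ji})$ for some $v$. Take as minimal winning coalitions the sets $S+i$ with $S\in\cA$ and $S+j$ with $S\in\cB$, or take $N$ alone if both families are empty. Moreover,
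\begin{align}
i\succeq^v j&\iff \cA^v_{ij}\text{ dominates }\cA^v_{ji},\label{eq:des}\\
i\,\RL^v\,j&\iff f(\cA^v_{ij})\ge_L f(\cA^v_{ji}).\label{eq:lrm}
\end{align}
To see (\ref{eq:des}), let $i\succeq^vj$ and $T\in\cA^v_{ji}$. Then $T$ loses and $T+i$ wins, so $T$ contains a member of $\cA^v_{ij}$. Conversely, if $S\subseteq N\setminus\{i,j\}$ and $S+j$ wins, then $S$ wins or contains a member of $\cA^v_{ji}$, and domination makes $S+i$ winning. Relation (\ref{eq:lrm}) holds because coalitions containing both players contribute equally to $\theta_v(i)$ and $\theta_v(j)$.

Throughout, $Y=\{3,\dots,n\}$ and $p=|Y|=n-2$.

\section{Pairwise independence and the desirability relation}\label{sec:pi}

We begin with two properties from \cite{AFM} and their weaker forms. Each is required for all games and all pairs of distinct players.

\begin{property}[Desirable Monotonicity (DM)]
If $i\sim^vj$ then $iI^vj$, and if $i\succ^vj$ then $iP^vj$.
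\end{property}

\begin{property}[Weak Desirable Monotonicity (WDM)]
If $i\succeq^vj$ then $iR^vj$.
\end{property}

\begin{property}[Anonymity of Minimal Winning Coalitions (AMWC)]
If $\cA^v_{ij}=\cA^{v'}_{ij}$ and $f(\cA^v_{ji})=f(\cA^{v'}_{ji})$, then $(i,j)$ has the same outcome in $v$ and $v'$.
\end{property}

In \cite{AFM} the equality of profiles is expressed by a size-preserving bijection $\pi$ of $2^{N\setminus\{i,j\}}$, and the conclusion is written $iR^vj\Leftrightarrow iR^{v'}j$. As in the explanations and proofs given there, we understand it as preserving the relative position of the two players. Applying AMWC to $(i,j)$ and to $(j,i)$ shows that the outcome depends only on $i$, $j$ and the two profiles. The case in which $\pi$ is the identity is the following property.

\begin{property}[Pairwise Independence (PI)]
If $\cA^v_{ij}=\cA^{v'}_{ij}$ and $\cA^v_{ji}=\cA^{v'}_{ji}$, then $(i,j)$ has the same outcome in $v$ and $v'$.
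\end{property}

By itself, PI allows the outcome to depend in any way on the names of the players and on the composition of the relevant coalitions.

Our lower bounds will come from scoring rules. Given positive weights $w_0,\dots,w_p$, let $R_w$ rank the players by the score $\sum_{t=0}^p w_t\,i_{t+1}$. With $w(\cA)=\sum_{S\in\cA}w_{|S|}$, the scores of $i$ and $j$ differ by $w(\cA^v_{ij})-w(\cA^v_{ji})$. Hence $R_w$ satisfies AMWC.

\begin{proposition}\label{pr:weights}
If $w_t>(p-t)w_{t+1}$ for $0\le t<p$, then $R_w$ satisfies DM.
\end{proposition}

\begin{proof}
We claim that an antichain of proper supersets of $S$ in $Y$ has weight less than $w_{|S|}$. This is clear for $S=Y$, and we use downward induction on $|S|$. For each $y\in Y\setminus S$, the members containing $S+y$ have total weight at most $w_{|S|+1}$. So the antichain weighs at most $(p-|S|)w_{|S|+1}<w_{|S|}$.

Now let $\cA$ dominate $\cB\ne\cA$. For each $S\in\cA$, the members of $\cB$ containing $S$ weigh at most $w_{|S|}$, and strictly less if $S\notin\cB$. Some $S\in\cA$ is not in $\cB$, since otherwise $\cB$ would dominate $\cA$. Summing over $S$ gives $w(\cB)<w(\cA)$, and DM follows from (\ref{eq:des}).
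\end{proof}

If all the ratios $w_t/w_{t+1}$ equal $2^n$, then $R_w=\RL$. This recovers the fact that $\RL$ satisfies DM and AMWC \cite{AFM}. We denote by $R_{k,r}$ the rule with $w_k/w_{k+1}=r$ and all other ratios equal to $2^n$. It satisfies DM whenever $r>p-k$.

Let $R$ now be any solution satisfying WDM and PI. For antichains $\cA,\cB$ on $Y$ and a permutation $\lambda$ of $N$, let $o_\lambda(\cA,\cB)$ be the outcome of $(i,j)=(\lambda(1),\lambda(2))$ in any game with $\cA^v_{ij}=\lambda\cA$ and $\cA^v_{ji}=\lambda\cB$. We write
\[
\cA\gtrsim\cB,\qquad \cA>\cB,\qquad \cA\approx\cB
\]
if, \textit{for every} $\lambda$, this outcome is respectively nonnegative, equal to $1$, or equal to $0$. We then call the pair $(\cA,\cB)$ \textit{nonnegative}, \textit{positive} or \textit{tied}. The relation $\approx$ is symmetric. By WDM, $\cA\approx\cA$, and $\cA\gtrsim\cB$ if $\cA$ dominates $\cB$. Under DM, domination and $\cA\ne\cB$ give $\cA>\cB$.

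Our main tool compares two players through a third one.

\begin{definition}
Let $\cA,\cB$ be antichains on $Y$ and let $l\in Y$. The superscripts $+$ and $-$ select the members of a family that contain and omit $l$, respectively. Let $\cF$ be a family of subsets of $Y$ omitting $l$, and $\cG$ a family of subsets of $Y$ containing $l$. If the four families in
\[
\Pi_1=(\cA^-\cup\cG,\ \cF\cup\cB^+),\qquad \Pi_2=(\cF\cup\cA^+,\ \cB^-\cup\cG)
\]
are antichains, we say that $(\cA,\cB)$ \textit{splits at} $l$ into the \textit{parts} $\Pi_1$ and $\Pi_2$.
\end{definition}

\begin{proposition}\label{pr:split}
Let $R$ satisfy WDM and PI, let $\cA,\cB$ be antichains on $Y$, and let $l\in Y$.
\begin{enumerate}
\item[(i)] Suppose that $(\cA,\cB)$ splits at $l$ into $\Pi_1,\Pi_2$. For every $\lambda$ there is a game in which $(\lambda(1),\lambda(l))$, $(\lambda(l),\lambda(2))$ and $(\lambda(1),\lambda(2))$ have the respective outcomes
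\[
o_{\lambda\circ(2\,l)}(\Pi_1),\qquad o_{\lambda\circ(1\,l)}(\Pi_2),\qquad o_\lambda(\cA,\cB).
\]
In particular, $\cA\approx\cB$ if both parts are tied, and $\cA>\cB$ if one part is positive and the other is nonnegative.
\item[(ii)] If $\cA^-\cup\cB^+$ and $\cB^-\cup\cA^+$ are antichains, then for every $\lambda$,
\[
o_\lambda(\cA,\cB)=o_{\lambda\circ(2\,l)}(\cA,\cB)=o_{\lambda\circ(1\,l)}(\cA,\cB).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For each member $S$ of a family in the table, form the coalition $(S-l)\cup Q$:
\[
\begin{array}{c|cccccc}
\text{family}&\cA^-&\cB^-&\cF&\cA^+&\cB^+&\cG\\\hline
Q&\{1\}&\{2\}&\{l\}&\{1,l\}&\{2,l\}&\{1,2\}
\end{array}
\]
A proper inclusion between two such coalitions requires an inclusion between their sets $Q$. It would therefore give a proper inclusion inside $\cA$, inside $\cB$, or inside one of the four families of $\Pi_1,\Pi_2$. So these coalitions are the minimal winning coalitions of a game $v$; if there are none, let $\mwc v=\{N\}$. Reading the table, we find
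\[
(\cA^v_{1l},\cA^v_{l1})=(2\,l)\Pi_1,\quad
(\cA^v_{l2},\cA^v_{2l})=(1\,l)\Pi_2,\quad
(\cA^v_{12},\cA^v_{21})=(\cA,\cB).
\]
Renaming the players by $\lambda$ gives the required game. The last assertion follows from the transitivity of the ranking in that game.

(ii) With $\cF=\cB^-$ and $\cG=\cA^+$, the first part is $(\cA,\cB)$ and the second has equal components, so it is tied. Now (i) gives $o_\lambda(\cA,\cB)=o_{\lambda\circ(2\,l)}(\cA,\cB)$. For the other equality take $\cF=\cA^-$ and $\cG=\cB^+$.
\end{proof}

The transpositions $(1\,l)$ and $(2\,l)$, for $l\in Y$, generate all permutations of $N$. Hence $o_\lambda(\cA,\cB)$ does not depend on $\lambda$ when $\cA\cup\cB$ is an antichain. Starting from this, we recover anonymity whenever enough players are unused.

\begin{proposition}\label{pr:ties}
Let $R$ satisfy WDM and PI. Let $z$ be any element of $Y$ and let $X=Y-z$.
\begin{enumerate}
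\item[(i)] $\cA\approx\tau\cA$ for every antichain $\cA$ on $Y$ and every transposition $\tau$ of $Y$.
\item[(ii)] Among antichains on $X$, the relation $\approx$ is transitive, and a positive pair stays positive when a component is replaced by an antichain tied with it. Also $\cA\approx\sigma\cA$ for every permutation $\sigma$ of $X$.
\item[(iii)] If $\cA\cup\cB$ is an antichain on $X$ and $f(\cA)=f(\cB)$, then $\cA\approx\cB$.
\item[(iv)] Let $Z\subseteq X$ with $|Z|\le4$ or $2|Z|<p$. Any two antichains on $Z$ with the same profile are tied.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose first that $\cA\cup\tau\cA$ is an antichain, so that $o_\lambda(\cA,\tau\cA)$ does not depend on $\lambda$. The choices $\lambda=\mathrm{id}$ and $\lambda=(1\,2)\circ\tau$ give the outcomes of $(1,2)$ and of $(2,1)$ in one and the same game. These are opposite, so both are $0$.

In general, let $\tau=(l\,x)$. Obtain $\cA'$ from $\cA$ by deleting the members that contain $l$ but not $x$, and $\cA''$ by deleting those that contain $x$ but not $l$. Let $\cF$ consist of the members of $\cA$ containing neither point, and $\cG$ of those containing both. Then $(\cA,\tau\cA)$ splits at $l$ into $(\cA',\tau\cA')$ and $(\cA'',\tau\cA'')$.

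The family $\cA'\cup\tau\cA'$ is an antichain. Otherwise, after applying $\tau$ if necessary, $S\subsetneq\tau T$ for some $S,T\in\cA'$. If $\tau$ fixes $S$ or $T$, then $S\subsetneq T$, which is impossible. If it fixes neither, then $x\in S$ and $x\notin\tau T$, which is also impossible. The same argument applies to $\cA''$. So both parts are tied.

(ii) For antichains $\cA,\cF,\cB$ on $X$, the pair $(\cA,\cB)$ splits at $z$ into $(\cA,\cF)$ and $(\cF,\cB)$, with $\cG=\varnothing$. This gives the first two assertions, and the third then follows from (i).

(iii) We can pass from $\cA$ to $\cB$ by exchanging one set at a time. By (ii), it suffices to prove $\cC+S\approx\cC+T$ when both are antichains on $X$, $|S|=|T|$ and $S,T\notin\cC$. We use induction on $|\cC|$. The case $\cC=\varnothing$ is covered by (ii).

Otherwise choose $U\in\cC$, $l\in U\setminus S$ and $x\in T\setminus U$, and let $\tau=(l\,x)$. Define $\cC',\cC'',\cF,\cG$ from $\cC$ as in (i). Since $l\notin S$ and $l\in\tau T$, the pair $(\cC+S,\tau(\cC+T))$ splits at $l$ into
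\[
(\cC'+S,\ \tau(\cC'+T))\quad\text{and}\quad(\cC'',\ \tau\cC'').
\]
As $U\notin\cC'$, the first part is tied by induction and (ii). The second is tied by (i). Hence $\cC+S\approx\tau(\cC+T)\approx\cC+T$.

(iv) Let $\cA,\cB$ be antichains on $Z$ with the same profile. If all their members have the same size, (iii) applies. So assume that at least two sizes occur; in particular, no member is empty.

If $2|Z|<p$, take a copy $\cE$ of $\cB$ on a subset of $X\setminus Z$. Then $\cA\approx\cE\approx\cB$ by (iii).

If $|Z|\le4$, the profile determines the antichain up to a permutation of $Z$, and (ii) applies. Indeed, if there are singletons, the other members lie on at most three remaining points, and they are one triple or one, two or three pairs. If there are no singletons, then $|Z|=4$ and there are two possibilities: one triple with one, two or three pairs through the fourth point, or two triples with the only pair contained in neither.
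\end{proof}

\section{An axiomatic characterization with $n-4$ comparisons}\label{sec:fixed}

We recall the third axiom of \cite{AFM} and then state the property that will replace it.

\begin{property}[Independence of Larger Minimal Winning Coalitions (ILMWC)]
Let $h$ be the largest size of a member of $\mwc v$ that meets $\{i,j\}$. If $\mwc{v'}$ is obtained from $\mwc v$ by adding coalitions of size greater than $h$, then $iP^vj$ implies $iP^{v'}j$.
\end{property}

For $1\le k\le n-4$, let $u_k$ be the game whose minimal winning coalitions are $\{1\}\cup\{3,\dots,k+2\}$ and all the sets $T+2$ with $T\in\binom Y{k+1}$.

\begin{property}[Elementary Priority (EP)]
$1\,P^{u_k}\,2$ for $k=1,\dots,n-4$.
\end{property}

\begin{example}\label{ex:five}
For $n=4$, EP requires nothing. For $n=5$, it only requires that player $1$ be above player $2$ in the game with
\[
\mwc{u_1}=\{\{1,3\},\{2,3,4\},\{2,3,5\},\{2,4,5\}\}.
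\]
\end{example}

DM and ILMWC together imply EP. When $\{1\}\cup\{3,\dots,k+2\}$ is the only minimal winning coalition, player $1$ is strictly more desirable than player $2$, and $u_k$ arises by adding larger coalitions.

We need a standard representative for each profile. Given $Z\subseteq Y$, order $\binom Zt$ by putting $S$ before $T$ when $\min(S\triangle T)\in S$. The \textit{upper shadow} of a family of $t$-sets consists of the $(t+1)$-subsets of $Z$ that contain one of its members. By the Kruskal--Katona theorem \cite{Kat,Kru}, the upper shadow of an initial segment is an initial segment, and no family of equally many $t$-sets has a smaller upper shadow.

Let $\cA$ be an antichain on $Z$ with profile $(a_0,a_1,\dots)$. For $t=0,1,\dots$ in turn, choose the first $a_t$ sets of size $t$ that contain no set chosen earlier. This is always possible. By induction on $t$, the $t$-sets containing a smaller chosen set form an initial segment, and they are no more numerous than the $t$-sets containing a smaller member of $\cA$. We call the result the \textit{compressed} antichain with this profile. Up to complementation, the construction is that of Clements \cite{Cle} and of Daykin, Godfrey and Hilton \cite{DGH}.

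Among sets of a given size, those containing $\min Z$ come first. So a compressed antichain has the following property:
\begin{itemize}
\item[$(*)$] if a nonempty member $T$ omits $\min Z$, then every subset of $Z$ that contains $\min Z$ and has at least $|T|$ elements contains a member chosen before $T$.
\end{itemize}

\begin{proposition}\label{pr:core}
Let $R$ satisfy DM and PI, and let $Z\subseteq Y$. Suppose that
\begin{enumerate}
\item[(a)] whether a pair of antichains on $Z$ is positive, and whether it is tied, depend only on the two profiles;
\item[(b)] $\{S\}>\binom Z{k+1}$ for all $1\le k\le|Z|-2$ and $S\in\binom Zk$.
\end{enumerate}
Then, for antichains $\cA,\cB$ on $Z$, we have $\cA\approx\cB$ if $f(\cA)=f(\cB)$, and $\cA>\cB$ if $f(\cA)>_Lf(\cB)$.
\end{proposition}

\begin{proof}
The first assertion follows from (a) and $\cA\approx\cA$. We prove the second by induction on $|\cA|$, for all $\cB$ simultaneously. All sets below are subsets of $Z$, and each split is used through Proposition \ref{pr:split}(i). Let $k$ be the first index where the profiles differ. If $k=0$, then $\cA=\{\varnothing\}$ and DM applies. So let $k\ge1$.

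Suppose first that $\cA=\{S\}$. Then $|S|=k$ and all members of $\cB$ have more than $k$ elements. We use a second induction, on the number of $(k+1)$-sets missing from $\cB$. If none is missing, then $\cB=\binom Z{k+1}$. The claim is then (b), or follows from DM when $k\ge|Z|-1$.

Otherwise take a point $l$ of a missing set. By (a) we may assume $l\in S$. Let $\cF=\varnothing$ and let $\cG$ consist of all $(k+1)$-sets containing $l$. The family $\cB^-\cup\cG$ is an antichain, since members of $\cB^-$ omit $l$ and have at least $k+1$ elements. So the pair splits into $(\cG,\cB^+)$ and $(\{S\},\cB^-\cup\cG)$. The first part is nonnegative by domination. The second is positive because fewer $(k+1)$-sets are missing.

Now let $|\cA|\ge2$. By (a) we may assume that $\cA$ and $\cB$ are compressed. Let $\cC$ consist of the members of $\cB$ of size at most $k$. These are also the first members chosen for $\cA$. They are followed in $\cA$ by a nonempty family $\cD$ of $k$-sets, and then possibly by larger sets. We distinguish four cases.

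\medskip\noindent\textit{Case 1: $|\cD|\ge2$.}
Choose $l$ in some but not all members of $\cD$. With $\cF=\cC^-$ and $\cG=\cC^+$, the parts are
\[
(\cA^-\cup\cC,\ \cB^+\cup\cC)\quad\text{and}\quad(\cA^+\cup\cC,\ \cB^-\cup\cC).
\]
In each part, the first component contains some but not all members of $\cD$. It therefore has a lexicographically larger profile than the second component, and fewer members than $\cA$. Both parts are positive by induction.

\medskip
In the remaining cases $\cD=\{S\}$.

\medskip\noindent\textit{Case 2: $\cA=\cC+S$.}
Choose $U\in\cC$. Since $|\cA|\ge2$, the set $U$ is neither empty nor equal to $Z$. Take $l\in U$ and $x\in Z\setminus U$, and put $\tau=(l\,x)$ and $\cE=\tau\cB$.

We claim that $\cH=\cE^-\cup\cA^+$ is an antichain. Otherwise $\tau T\subseteq V$ for some $T\in\cB$ and $V\in\cA$ with $l\notin\tau T$ and $l\in V$. Then $T\subseteq\tau T+l\subseteq V$ and $|T|<|V|\le k$. So $T\in\cC\subseteq\cA$ is properly contained in $V$, a contradiction.

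With $\cF=\cE^--\tau U$ and $\cG=\cA^+-U$, the pair $(\cA,\cE)$ thus splits at $l$ into
\[
(\cA-U,\ \cE-\tau U)\quad\text{and}\quad(\cH-\tau U,\ \cH-U).
\]
The first part is positive by induction. The second has equal profiles and is tied. Hence $\cA>\cE$, and $\cA>\cB$ by (a).

\medskip\noindent\textit{Case 3: $\cA\ne\cC+S$ and $l=\min Z$ is not in $S$.}
By $(*)$, every set of size at least $k$ containing $l$ contains a member of $\cC$. So $\cA^+=\cB^+=\cC^+$. With $\cF=\cC^-+S$ and $\cG=\cC^+$, the parts are $(\cA,\cC+S)$ and $(\cC+S,\cB)$. The first is nonnegative by domination, and the second is positive by induction.

\medskip\noindent\textit{Case 4: $\cA\ne\cC+S$ and $l=\min Z$ is in $S$.}
By $(*)$, all members of $\cC$ contain $l$. If all members of $\cA$ contain $l$, replace a largest one by a subset of $Z-l$ of the same size, which exists because $Z\notin\cA$. The result is an antichain with the same profile and the same members of size at most $k$. So by (a) we may assume $\cA^-\ne\varnothing$.

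Let $\cF=\varnothing$. Let $\cG$ consist of $\cC$ and of all $(k+1)$-sets that contain $l$ and contain no member of $\cC$. Members of $\cA^-$ and $\cB^-$ have at least $k+1$ elements, so $\cA^-\cup\cG$ and $\cB^-\cup\cG$ are antichains. The parts are
\[
(\cA^-\cup\cG,\ \cB^+)\quad\text{and}\quad(\cA^+,\ \cB^-\cup\cG).
\]
The first is nonnegative because $\cG$ dominates $\cB^+$. In the second, the members of size at most $k$ form the families $\cC+S$ and $\cC$, respectively, and $|\cA^+|<|\cA|$. So it is positive by induction.
\end{proof}

By a \textit{prescribed comparison} we mean a condition on the outcome of one pair of players in one game.

\begin{theorem}\label{th:tests}
Let $n\ge4$. A solution satisfies DM, AMWC and EP if and only if it is $\RL$. No list of fewer than $n-4$ prescribed comparisons characterizes $\RL$ together with DM and AMWC.
\end{theorem}

\begin{proof}
We know that $\RL$ satisfies DM and AMWC, and it satisfies EP by (\ref{eq:lrm}). Conversely, let $R$ satisfy the three properties. We check the hypotheses of Proposition \ref{pr:core} for $Z=Y$. AMWC gives PI and (a).

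For (b), fix $1\le k\le n-4$. By AMWC, $g(\lambda)=o_\lambda\big(\{S\},\binom Y{k+1}\big)$ does not depend on the $k$-set $S$, and $g(\mathrm{id})=1$ by EP. Given $l\in Y$, choose $S$ containing $l$. Proposition \ref{pr:split}(ii) then applies and gives $g(\lambda)=g(\lambda\circ(1\,l))=g(\lambda\circ(2\,l))$. So $g$ is identically $1$, which is (b). Proposition \ref{pr:core} and (\ref{eq:lrm}) now give $R=\RL$.

For the last assertion, fix $1\le k\le n-4$ and put $r=\binom p{k+1}$. Since $r\ge p>p-k$, the rule $R_{k,r}$ satisfies DM and AMWC. We determine where it differs from $\RL$. Equal profiles have equal weight, so let $f(\cA)>_Lf(\cB)$ with the first difference at index $t$. For every $s\ne k$, the members of $\cB$ of size greater than $s$ weigh less than $w_s$ in total. There are three possibilities.
\begin{itemize}
\item If $t\ne k$, this bound with $s=t$ gives $w(\cA)>w(\cB)$.
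\item If $t=k$ and $\cB$ has fewer than $r$ members of size $k+1$, its members of size greater than $k$ weigh less than $rw_{k+1}=w_k$. Again $w(\cA)>w(\cB)$.
\item If $t=k$ and $\cB=\binom Y{k+1}$, then $w(\cA)\ge w_k=w(\cB)$, with equality exactly when $\cA$ is a single $k$-set.
\end{itemize}
Thus $R_{k,r}$ differs from $\RL$ exactly where a single $k$-set is compared with all the $(k+1)$-sets. A prescribed comparison satisfied by $\RL$ can therefore exclude at most one of these $n-4$ rules.
\end{proof}

The following example shows that anonymity cannot be reduced to pairwise independence in Theorem \ref{th:tests}, even if ILMWC is kept in full.

\begin{example}[DM, PI and ILMWC without AMWC]\label{ex:PI}
Let $n\ge8$ and take disjoint triples $Y_1,Y_2\subseteq Y$. For $s=1,2$, let $\cE_s$ be the antichain formed by the three pairs in $Y_s$ and by all triples of $Y$ with at most one point in $Y_s$. Call $v$ \textit{exceptional} if the members of size at most $3$ of $\cA^v_{12}$ and $\cA^v_{21}$ form $\cE_1$ and $\cE_2$, respectively.

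Every triple of $Y$ lies in $\cE_1\cup\cE_2$, so it loses in an exceptional game. Hence each minimal winning coalition of size at most $3$ either contains both $1$ and $2$, or is one of the six sets $T+s$ with $T\in\binom{Y_s}2$. Players $1$ and $2$ each belong to three of these six sets, and any other player to at most two. So $\RL$ puts $1$ and $2$ strictly above all other players.

Define $R$ by placing $1$ first and $2$ second in exceptional games, and following $\RL$ in every other comparison. Then $R\ne\RL$, because $\RL$ ties the two players when $(\cA^v_{12},\cA^v_{21})=(\cE_1,\cE_2)$. PI holds by construction. DM holds because in an exceptional game neither of $\cA^v_{12},\cA^v_{21}$ dominates the other.

ILMWC needs checking only for $\{i,j\}=\{1,2\}$, since $\RL$ satisfies it. Let $v,v',h$ be as in that property. If $h\ge4$, both games are exceptional or neither is, and the property holds. If $h\le3$, then $v$ is not exceptional. If in addition $v'$ is exceptional, then $\theta_v(1)=\theta_v(2)$, so $1I^v2$ and nothing is required. Thus $R$ satisfies ILMWC, and by Theorem \ref{th:tests} it violates AMWC.
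\end{example}

\begin{remark}
Example \ref{ex:PI} also proves, for $n\ge8$, that AMWC is independent of DM and ILMWC. The tie-breaking rule proposed for this purpose in Example 8 of the arXiv version of \cite{AFM} violates ILMWC. It puts $2$ above $1$ when $\mwc v=\{\{1,3\},\{2,4\}\}$, and reverses them when $\{1,4,5\}$ is added.
\end{remark}

\section{An axiomatic characterization with null players}\label{sec:null}

We now assume no priority of small coalitions at all. The function $\nu$ of (\ref{eq:nu}) takes the values $4,6,9,14,24$ for $m=4,5,6,7,8$.

\begin{theorem}\label{th:threshold}
For $4\le m\le n$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $n\ge\nu(m)$.
\item[(ii)] Every solution on $N$ satisfying DM and PI agrees with $\RL$ on all games with at most $m$ non-null players.
\item[(iii)] Every solution on $N$ satisfying DM and AMWC agrees with $\RL$ on all games with at most $m$ non-null players.
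\end{enumerate}
\end{theorem}

\begin{proof}
Put $Z=\{3,\dots,m\}$ and $q=m-2$. If one of two players is null, DM determines their outcome. If both are non-null in a game with at most $m$ non-null players, their outcome has the form $o_\lambda(\cA,\cB)$ with $\cA,\cB$ antichains on $Z$. So only such pairs need to be considered.

Let $m=4$, so that (i) holds. Of any two antichains on $\{3,4\}$, one dominates the other, unless they are $\{\{3\}\}$ and $\{\{4\}\}$. These two are tied by Proposition \ref{pr:ties}(i). Hence (ii) and (iii) hold too.

Now let $m\ge5$. Over $2\le s\le q-1$, the quantity $\binom qs+s+1$ attains its maximum $\nu(m)$ at $s=\lceil q/2\rceil$. So (i) is equivalent to
\begin{equation}\label{eq:room}
\binom q{k+1}\le p-k\qquad\text{for all }1\le k\le q-2.
\end{equation}

\noindent(i)$\Rightarrow$(ii). We verify the hypotheses of Proposition \ref{pr:core}. Taking $k=1$ in (\ref{eq:room}) gives $p>q$, and $p>2q$ if $q\ge5$. Fix $z\in Y\setminus Z$. Hypothesis (a) follows from Proposition \ref{pr:ties}(iv) and (ii).

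For (b), let $S\in\binom Zk$ with $1\le k\le q-2$, and let $\cB=\binom Z{k+1}$. Choose distinct $l,x\in Z\setminus S$. Obtain $\cE$ from $\cB$ by replacing the member $S+x$ with $S+z$. At $l$, with $\cF=\cE^-$ and $\cG=\varnothing$, the pair $(\{S\},\cB)$ splits into
\[
(\{S\},\cE)\quad\text{and}\quad(\cE^-,\cB^-).
\]
The second part is tied by Proposition \ref{pr:ties}(iii), applied on $Y-l$. It remains to prove $\{S\}>\cE$.

For this we split at $z$. The only member of $\cE$ containing $z$ is $S+z$. The others form a family $\cE_0$ of at most $p-k-1$ sets, by (\ref{eq:room}). We can therefore let $\cF$ consist of $|\cE_0|$ sets of the form $S+y$ with $y\in Y\setminus(S+z)$. With $\cG=\varnothing$, the parts are
\[
(\{S\},\ \cF\cup\{S+z\})\quad\text{and}\quad(\cF,\cE_0).
\]
The first is positive by DM, and the second is tied by Proposition \ref{pr:ties}(iii). This proves (b), and (ii) follows.

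\medskip\noindent(ii)$\Rightarrow$(iii). AMWC implies PI.

\medskip\noindent(iii)$\Rightarrow$(i). If (\ref{eq:room}) fails for some $k$, put $r=\binom q{k+1}>p-k$. Then $R_{k,r}$ satisfies DM and AMWC. Choose $S\in\binom Zk$, and consider the game with minimal winning coalitions $S+1$ and $T+2$ for $T\in\binom Z{k+1}$. It has $m$ non-null players. The rule $R_{k,r}$ ties $1$ and $2$ in this game, whereas $\RL$ does not.
\end{proof}

\begin{example}
In the five-player game of Example \ref{ex:five}, the rule $R_{1,3}$ ties players $1$ and $2$. Once a sixth, null, player is present, every solution satisfying DM and PI must rank $1$ above $2$.
\end{example}

This suggests linking player sets of different sizes. A \textit{variable-population solution} consists of one solution on $\{1,\dots,n\}$ for each $n\ge3$. It satisfies one of the previous properties if it does so for each $n$. The next property is an ordinal form of the null player out property of Derks and Haller \cite{DH}.

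\begin{property}[Null Player Out (NPO)]
If $v$ on $\{1,\dots,n\}$ and $v'$ on $\{1,\dots,n+1\}$ have the same minimal winning coalitions, then $R^v$ is the restriction of $R^{v'}$ to $\{1,\dots,n\}$.
\end{property}

For $d\in\{0,1,2,\dots\}\cup\{\infty\}$, the \textit{truncation} $R_{[d]}$ compares lexicographically the entries $i_k$ of $\theta_v(i)$ with $k\le d$. Thus $R_{[0]}$ ties all players and $R_{[\infty]}=\RL$.

\begin{theorem}\label{th:variable}
A variable-population solution satisfies WDM, PI and NPO if and only if it equals $R_{[d]}$ for some $d\in\{0,1,2,\dots\}\cup\{\infty\}$. It satisfies DM, PI and NPO if and only if it equals $\RL$.
\end{theorem}

\begin{proof}
Each $R_{[d]}$ satisfies PI and NPO. It satisfies WDM because $i\,\RL^v\,j$ implies $i\,R_{[d]}^v\,j$. For finite $d$ it violates DM, since it ties a null player with the members of a sole minimal winning coalition of size $d+1$. So it remains to show that a solution $R$ satisfying WDM, PI and NPO is a truncation.

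Let $\cA,\cB$ be finite antichains of finite sets of positive integers, and let $i,j$ be two players occurring in neither. By PI and NPO, the outcome of $(i,j)$ is the same in all games with $(\cA^v_{ij},\cA^v_{ji})=(\cA,\cB)$, whatever the number of players. By Proposition \ref{pr:split}(ii), either of $i,j$ can be replaced by another unused player without changing this outcome. So it depends on $(\cA,\cB)$ alone. By Proposition \ref{pr:split}(i), applied at an unused player, these outcomes define a total preorder on antichains. By Proposition \ref{pr:ties}(iv), with $n$ large, antichains with equal profiles are equivalent in it. Hence $o_\lambda(\cA,\cB)$ depends only on the two profiles, and we may regard $\gtrsim$ as a total preorder on profiles, with strict part $>$ and symmetric part $\approx$.

Let $e_k$ be the profile of a single $k$-set, and let $\cV$ be the set of finitely supported vectors $(0,a_1,a_2,\dots)$ of nonnegative integers. The possible profiles are $e_0$ and the elements of $\cV$. We claim that
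\begin{equation}\label{eq:add}
a\gtrsim b\iff a+c\gtrsim b+c\qquad(a,b,c\in\cV).
\end{equation}
It suffices to treat $c=e_k$ with $k\ge1$. Let $\cA,\cB$ have profiles $a,b$, and let $U,U'$ be disjoint $k$-sets of unused players. Split $(\cA+U,\cB+U')$ at a point of $U$, with $\cF=\cB$ and $\cG=\varnothing$. The parts are $(\cA,\cB)$ and the tied pair $(\cB+U,\cB+U')$. So Proposition \ref{pr:split}(i) gives (\ref{eq:add}).

For $k\ge0$, let $\cV_k$ consist of the vectors of $\cV$ whose entries of index at most $k$ vanish. Each $c\in\cV_k$ is the profile of an antichain of supersets of one $k$-set: extend that set by pairwise disjoint sets of new players. Thus WDM gives
\begin{equation}\label{eq:weak}
e_k\gtrsim c\quad(c\in\cV_k),\qquad a\gtrsim0\quad\text{for every profile }a.
\end{equation}

Let $d$ be the least $k\ge0$ with $e_k\approx0$, or $d=\infty$ if there is none. By (\ref{eq:weak}), $e_t\approx0$ for all $t\ge d$. Together with (\ref{eq:add}), this shows that two profiles are tied if their entries of index less than $d$ agree.

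Let $k<d$, so that $e_k>0$. Then $e_k>c$ for every $c\in\cV_k$. Otherwise $c\gtrsim e_k>0$, and (\ref{eq:add}) would give $2c>c\gtrsim e_k$, contradicting (\ref{eq:weak}).

Finally, suppose that profiles $a,b$ first differ at an index $k<d$, with $a_k>b_k$. If $k=0$, then $a=e_0$ and $b\in\cV_0$, so $a>b$. If $k\ge1$, both profiles lie in $\cV$. Write $b=b'+c$, where $c\in\cV_k$ and $b'$ vanishes beyond index $k$. Since $a-b'-e_k\in\cV$, we obtain
\[
a\gtrsim b'+e_k>b'+c=b.
\]
Indices less than $d$ correspond to coalitions of size at most $d$. Hence $R=R_{[d]}$.
\end{proof}

None of the three properties can be omitted from either statement of Theorem \ref{th:variable}.

\begin{example}[No monotonicity]
The ranking given by the Public Good Index, which counts all minimal winning coalitions equally, satisfies PI and NPO. It violates WDM \cite[Example 4]{AFM}.
\end{example}

\begin{example}[No PI]
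The Banzhaf index \cite{Ban} ranks players by the number of winning coalitions containing them, and this ranking satisfies DM and NPO. It ties players $1$ and $2$ in Example \ref{ex:five}, since each belongs to four winning coalitions that omit the other. So it is not $\RL$, and by Theorem \ref{th:variable} it violates PI.
\end{example}

\begin{example}[No NPO]
Use $R_{1,3}$ for $n=5$ and $\RL$ for all other $n$. This solution satisfies DM and PI, but not NPO.
\end{example}

\section{Duality}\label{sec:dual}

The \textit{dual} of $v$ is the simple game $v^*(S)=1-v(N\setminus S)$. Its minimal winning coalitions are the minimal blocking coalitions of $v$, and the \textit{criticality-based solution} of \cite{ADFM} is given by $R_{\mathrm c}^v=\RL^{v^*}$. We say that $R$ satisfies the \textit{dual} of a property if the solution $v\mapsto R^{v^*}$ satisfies that property. The first part of the next result strengthens \cite[Corollary 2]{AFM}.

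\begin{corollary}
\begin{enumerate}
\item[(i)] For fixed $n\ge4$, $R_{\mathrm c}$ is the only solution satisfying DM and the duals of AMWC and EP. The $n-4$ comparisons of dual EP cannot be replaced by fewer.
\item[(ii)] For $4\le m\le n$, DM and dual PI force agreement with $R_{\mathrm c}$ on all games with at most $m$ non-null players if and only if $n\ge\nu(m)$.
\item[(iii)] $R_{\mathrm c}$ is the only variable-population solution satisfying DM, dual PI and NPO.
\end{enumerate}
\end{corollary}

\begin{proof}
The map $v\mapsto v^*$ is an involution and preserves the desirability relation \cite[Proposition 4]{AFM}. It also preserves null players and commutes with adding one. So DM and NPO coincide with their duals. Now apply Theorems \ref{th:tests}, \ref{th:threshold} and \ref{th:variable} to $v\mapsto R^{v^*}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Much of the lexicographic behaviour of the LRM follows from desirability and from the transitivity of rankings. For $n\ge4$ players, exactly $n-4$ comparisons must be added to DM and AMWC in order to determine the solution. With a variable population and the null player out property, none is needed, and anonymity can be weakened to pairwise independence.

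We have not described all the solutions satisfying DM and PI on a fixed player set. Proposition \ref{pr:weights} and Example \ref{ex:PI} show that this class contains both non-lexicographic scoring rules and rules that are not based on counting. It also remains open whether PI can replace AMWC in the theorem of \cite{AFM} for $n=5,6,7$.

\end{document}
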